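# Testing signed majorities with an optimal number of queries and one-sided error

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *signed majority* is a Boolean function $\mathrm{sign}(\sigma\cdot x)$ with $\sigma\in\{\pm1\}^n$. Ron and Servedio gave an adaptive tester for this class that has two-sided error and makes $\widetilde O((\log n)^9/\epsilon^8)$ queries. They also proved that $\Omega(\log n)$ queries are necessary.

We give an adaptive, polynomial-time tester with the following guarantees.

- (Queries) It makes $O(\epsilon^{-2}\log n)+\widetilde O(\epsilon^{-6})$ queries. Hence for small constant $\epsilon$ the query complexity of the problem is $\Theta(\log n)$.
- (Error) It never rejects a signed majority.

The tester passes through $\Theta(\log n)$ scales, using only constant accuracy at each. Errors do not accumulate, because the outcome is checked by an exact equality test.

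## 1 Introduction

### 1.1 Background and motivation

A property tester queries an unknown function at a few points and decides whether it belongs to a given class or is far from that class. Matulef, O'Donnell, Rubinfeld and Servedio [9] showed that linear threshold functions (LTFs) on $\{\pm1\}^n$ are testable with $\mathrm{poly}(1/\epsilon)$ queries. In [10] they found that requiring all weights to be $\pm1$ forces a dependence on $n$. For this class they gave a non-adaptive tester with $O(\sqrt n)\cdot\mathrm{poly}(1/\epsilon)$ queries, and a non-adaptive lower bound of $\Omega(\log n)$.

Ron and Servedio [13] improved both bounds exponentially. Their adaptive tester makes
$$O\big((\log n)^9\,(\log(\log n/\epsilon))^4/\epsilon^8\big)$$
queries. It rejects on statistical evidence, so its error is two-sided. Their non-adaptive lower bound of $n^{\Omega(1)}$ implies that, for some constant $\epsilon_0>0$, every adaptive $\epsilon_0$-tester makes $\Omega(\log n)$ queries. Adaptivity was later shown to give a similar saving for testing monotonicity of LTFs [1, 4]. For signed majorities we know of no improvement on the adaptive bounds of [13].

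### 1.2 Our results: a tight adaptive bound

**Theorem 1** *There is an adaptive algorithm that, given $\epsilon\in(0,1/2)$ and query access to $f:\{\pm1\}^n\to\{\pm1\}$, makes*
$$O\big(\epsilon^{-2}\log n+\epsilon^{-6}\log^4(1/\epsilon)\big)$$
*queries and runs in time $\mathrm{poly}(n,1/\epsilon)$. It accepts every signed majority with probability $1$. It rejects with probability at least $2/3$ if $f$ is $\epsilon$-far from every signed majority.*

Together with the lower bound of [13], this determines the dependence on $n$.

**Corollary 2** *For every fixed $\epsilon\le\epsilon_0$, the adaptive query complexity of testing signed majorities is $\Theta(\log n)$, with either one-sided or two-sided error.*

The dependence on $\epsilon$ also improves on [13], but we do not claim that it is optimal. We have not tried to optimize constants.

### 1.3 The ideas behind the algorithm

The tester of [13] repeatedly halves the number of free variables and compares the degree-1 Fourier coefficients of consecutive restrictions. The errors of these comparisons add up, so each must have accuracy $1/\mathrm{polylog}(n)$. We keep two of its ideas: descending through nearly balanced subproblems, and looking for large coefficients on the way. We never compare consecutive scales.

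Instead, we reserve half of the variables for a binary search. The result of the search is a *label* for the assignment to the other half. For a signed majority, two assignments have the same label exactly when they have the same signed sum. For a general function, we test that equality of labels survives a common change to both assignments. This yields an equivalence relation on partial assignments that obeys an exact cancellation law, and the law can be applied many times without loss.

We then descend to a boundary point of $f$ by flipping smaller and smaller random sets. Suppose that a coordinate can be flipped at some scale without causing rejection. Then flips at that scale and below can compensate for it exactly. This gives the coordinate an integer weight whose size is bounded by the scale. Summing these bounds shows that $f$ is close to a signed majority.

Several ingredients are borrowed. Passing from an approximate law to an exact one is in the spirit of Blum, Luby and Rubinfeld [2], and deriving weights from cancellation is the method of additive measurement theory [8]. Binary search for a boundary edge was used in testing LTFs by Belovs and Blais [1]. The descent backtracks as in the noisy search of Feige, Raghavan, Peleg and Upfal [5]. Hashing variables into buckets is standard in junta testing [6].

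## 2 Preliminaries

### 2.1 Basic definitions

Let $\mathrm{Maj}_\sigma(x)=\mathrm{sign}(\sigma\cdot x)$, where $\mathrm{sign}(0)=+1$. Let SMAJ be the class of these functions for $\sigma\in\{\pm1\}^n$. A *signed threshold function* has the form $\mathrm{sign}(\sigma\cdot x-\theta)$ with $\theta$ real. We write $\mathrm{dist}(f,g)=\Pr_x[f(x)\ne g(x)]$ for uniform $x$, and "$\epsilon$-far" means at distance more than $\epsilon$.

We write $x_S$ for the restriction of $x$ to $S$, and $x^{\oplus F}$ for $x$ with the coordinates in $F$ flipped. An inner product with a partial assignment is taken over its domain.

Suppose $f(u)=+1$ and $f(v)=-1$. To *bisect* from $u$ to $v$, consider the path that flips the differing coordinates in increasing order. Run binary search on it to find an edge where $f$ changes value, and return the endpoint $z$ with $f(z)=+1$. This is deterministic and uses $O(\log n)$ queries. If $f=\mathrm{Maj}_\sigma$ and $n$ is odd, then $\sigma\cdot z=1$.

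A *minor* of $g$ is a function of $u\in\{\pm1\}^k$ obtained by replacing each variable of $g$ with a constant or with some $\pm u_b$. Minors of LTFs are LTFs. A *random $k$-minor* substitutes $x_i=s_iu_{\pi(i)}$, with all $s_i\in\{\pm1\}$ and $\pi(i)\in[k]$ independent and uniform.

### 2.2 Fourier coefficients

We follow the notation of [11], and write $\mathbf c(g)=(\widehat g(i))_i$ for the vector of degree-1 coefficients. The hypercontractive inequality [11, Chapters 9–10] states that, for real-valued $\Psi$ and $q\ge2$,
$$\|\Psi\|_q^2\le\sum_Q(q-1)^{|Q|}\widehat\Psi(Q)^2. \tag{1}$$

### 2.3 Tools from probability

We use the maximal inequalities of Kolmogorov, Lévy and Doob, the usual tail bounds, and the following facts.

- *Berry–Esseen* [11, Section 5.2]. If $\|\ell\|_2=1$ and $\|\ell\|_\infty\le\gamma$, then the distribution function of $\ell\cdot x$ is within $O(\gamma)$ of the standard Gaussian one, and $\mathrm E|\ell\cdot x|=\sqrt{2/\pi}\pm O(\gamma)$.
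- *Paley–Zygmund.* Consider a sum of independent symmetric variables, each satisfying $\mathrm EX^4\le3(\mathrm EX^2)^2$. With probability at least $3/16$, its absolute value is at least half its standard deviation.
- *The VC bound* [3]. Suppose $g$ has $k$ variables and is $\tau$-far from every function $\mathrm{sign}(v\cdot u)$. Then, with probability at least $0.9$, no such function agrees with $g$ on $O((k/\tau)\log(1/\tau))$ random points.
- *Bessel's inequality.* For independent events $E_a$ and any event $E$,
$$\sum_a\Pr[E_a]\,\big(\Pr[E\mid E_a]-\Pr[E]\big)^2\le\Pr[E]. \tag{2}$$

## 3 Technical Lemmas

The first two lemmas are known (see [9] and [7], respectively). We include short proofs.

**Lemma 3** *Let $\|\ell\|_2=1$ and $\|\ell\|_\infty\le\gamma$. If $g$ is Boolean and $\mathrm E[g(x)\,\ell\cdot x]\ge\sqrt{2/\pi}-\gamma$, then $\mathrm{dist}(g,\mathrm{sign}(\ell\cdot x))=O(\sqrt\gamma)$.*

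**Proof:** Let $E$ be the set where the two functions disagree. Then $2\mathrm E[|\ell\cdot x|1_E]=\mathrm E|\ell\cdot x|-\mathrm E[g\,\ell\cdot x]=O(\gamma)$. By Berry–Esseen, the left side is $\Omega(\Pr[E]^2)$ unless $\Pr[E]=O(\gamma)$. ■

**Lemma 4** *If $h(u)=\mathrm{sign}(v\cdot u)$ and $\|v\|_2=1$, then $\|v\|_\infty\le4\|\mathbf c(h)\|_\infty$.*

**Proof:** Say $a=|v_1|=\|v\|_\infty$. Let $S_j$ be the partial sums of the other terms and $S$ their total. Lévy's inequality gives
$$|\widehat h(1)|\ge\Pr[|S|<a]\ge\Pr[a+S_j>0\text{ for all }j].$$
Stop $a+S_j$ when it leaves $(0,2)$ or the terms run out. The stopped value has mean $a$ and is at most $3$, so it is positive with probability at least $a/3$. From height at least $2$, the walk stays positive with probability at least $3/4$, by Kolmogorov's inequality. ■

Random minors nearly preserve degree-1 coefficients.

**Lemma 5** *Let $g'$ be a random $k$-minor of a Boolean function $g$, and let $\lambda_b=\sum_{\pi(i)=b}s_i\widehat g(i)$. Then*

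1. $\mathrm E\|\mathbf c(g')-\lambda\|_2^2\le3/k$, *and* $\mathrm E\big(\widehat{g'}(\pi(i))-s_i\widehat g(i)\big)^2\le3/k$ *for every $i$;*
2. $\mathrm E\|\lambda\|_4^4\le\|\mathbf c(g)\|_\infty^2+3/k$, *and* $\mathrm E\big(\|\lambda\|_2^2-\|\mathbf c(g)\|_2^2\big)^2\le2/k$.

**Proof:** The coefficient $\widehat{g'}(b)$ is the sum of $\widehat g(Q)\prod_{i\in Q}s_i$ over those $Q$ for which $b$ is the only bucket receiving an odd number of elements. These terms are orthogonal as functions of $s$.

For $|Q|\ge2$, place the elements of $Q$ one at a time. To end with exactly one odd bucket, there must be zero or two odd buckets before the last element. Zero has probability at most $1/k$. In the case of two, the last element must land in one of them, which has probability $2/k$. Also, a singleton other than $\{i\}$ lands in bucket $\pi(i)$ with probability $1/k$. This proves item 1. Item 2 follows by expanding the powers. ■

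The *edge check* on a function of $k$ variables picks a uniform direction and two independent uniform edges in that direction. It rejects if the function increases on one and decreases on the other. It never rejects an LTF. The next lemma is a testing version of an argument of Peres [12].

**Lemma 6** *Let $g$ be a random Boolean function of $k$ variables. If $g$ changes value on a uniform edge with probability at least $k^{-1/2}+\gamma$, then the edge check rejects with probability at least $\gamma^2/2$.*

**Proof:** Let $p_+$ and $p_-$ be the fractions of increasing and decreasing edges in direction $b$. The average over $b$ of $|p_+-p_-|=|\widehat g(b)|$ is at most $k^{-1/2}$. Hence $\mathrm E\min(p_+,p_-)\ge\gamma/2$, and so $\mathrm E[2p_+p_-]\ge\gamma^2/2$. ■

## 4 An Adaptive One-Sided Tester for SMAJ

### 4.1 Overview and conventions

The tester first checks that $f$ is close to an LTF with small weights. It then runs three kinds of trials, each of cost $O(\log n)$. *Substitution* trials enforce the cancellation law. *Swap* trials ensure that nearly all coordinates have the same weight up to sign. *Descent* trials bound the weights of the remaining coordinates.

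Put $\delta=c_*\epsilon^2$. Two small constants are chosen after all the others: first $\kappa$, and then $c_*$. Hidden constants do not depend on these two, except in the number of rounds and in the resulting query bounds. Any rejection halts the whole tester.

We may assume that **$n$ is odd and $n\ge\delta^{-3}$**, for the following reasons.

For even $n$, let $f'(x,x_0)=x_0f(x_0x)$. If $f=\mathrm{Maj}_\sigma$ then $f'=\mathrm{Maj}_{(\sigma,1)}$. In general $\mathrm{dist}(f',\mathrm{Maj}_{(\sigma,\pm1)})\ge\mathrm{dist}(f,\mathrm{Maj}_\sigma)-n^{-1/2}$. So for large even $n$ we test $f'$ with parameter $\epsilon/2$.

For $n=O(\epsilon^{-6})$ we learn $\sigma$, working with $f'$ if $n$ is even. Take any $x$, and reject if $f(x)=f(-x)$. Otherwise bisect between these two points to obtain $z$, and set $\sigma_i=-z_if(z^{\oplus i})$. This recovers $\sigma$ for every signed majority. Finally, compare the original function with $\mathrm{Maj}_\sigma$ on $O(1/\epsilon)$ random points.

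### 4.2 Subroutines

#### 4.2.1 Certifying a large degree-1 coefficient

Locating a large coefficient takes logarithmically many queries. The following procedure charges that cost to its probability of rejecting. It uses a small constant $\tau_0$ and large constants $j_0$ and $M\ge\max\{(8/\tau_0)^2,2^{2^{j_0}}\}$.

> **Algorithm 1.** Input: $g:\{\pm1\}^m\to\{\pm1\}$.
>
> If $m<M$, pass. Otherwise let $j_1=\lceil\log_2\log_2m\rceil$. For $j=j_0,\dots,j_1$, with $k_j=2^{2^j}$:
> 1. With probability $2^{j-j_1}$, run a *full check*. Estimate all $\widehat g(i)$ to within $\tau_0/4$ using $O(\log m)$ samples, and take the $i$ whose estimate is largest in absolute value. Choose $M$ coordinates that include $i$. Then, $O(1)$ times, fix the other coordinates at random and read the entire restriction. Reject if it is not a signed threshold function.
> 2. Draw a random $k_j$-minor. With $O(2^j)$ samples, estimate all its degree-1 coefficients to within $1/400$, with failure probability $1/k_j$. If all estimates are below $1/100$ in absolute value, pass and return.
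>
> If the loop ends, pass.

**Lemma 7** *Algorithm 1 never rejects a signed threshold function. If $m\ge M$ and $\|\mathbf c(g)\|_\infty\ge1/50$, it rejects with probability at least $1/2$. On every $g$, its expected number of queries is $O(1+\Pr[\mathrm{reject}]\log m)$.*

**Proof:** The first statement holds because signed threshold functions are closed under restriction.

Suppose $\|\mathbf c(g)\|_\infty\ge\tau_0$. When its estimates are correct, a full check selects $i$ with $|\widehat g(i)|\ge\tau_0/2$. The coefficient of $i$ in a random restriction has mean $\widehat g(i)$, so its absolute value is at least $\tau_0/4$ with probability at least $\tau_0/4$. The coefficients of a signed threshold function on $M$ variables have absolute value at most $M^{-1/2}\le\tau_0/8$. With suitable constants, each full check therefore rejects with probability at least $0.9$.

It follows that the expected number of full checks is at most $\Pr[\mathrm{reject}]/0.9$. Iteration $j$ costs $O(2^j)$ in expectation and runs a full check with probability $2^{j-j_1}$. So the expected cost is $O(2^{j_1}\Pr[\mathrm{reject}])$.

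Suppose instead that $\|\mathbf c(g)\|_\infty<\tau_0$. By Lemma 5, iteration $j$ continues with probability $O(\tau_0^2+1/k_j)\le1/4$. The expected cost is then $O(1)$.

Finally, if some coefficient has absolute value at least $1/50$, then Lemma 5 shows that iteration $j$ returns with probability $O(1/k_j)$. These probabilities sum to at most $0.1$, and the last iteration always runs a full check. ■

#### 4.2.2 Reducing to an LTF with small weights

> **Algorithm 2.** Let $\tau=\delta/\log(1/\delta)$ and $k=\lceil(32/\tau)^2\rceil$.
> 1. Run the edge check on $O(k)$ independent random $k$-minors of $f$.
> 2. Run Algorithm 1 on $O(k/\tau)$ random restrictions of $f$, each leaving every variable free independently with probability $2/k$.
> 3. Query one random $k$-minor $g$ at $O((k/\tau)\log(1/\tau))$ random points. Reject unless some $v\in\mathbb R^k$ satisfies $g(u)(v\cdot u)>0$ at all of them.

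**Lemma 8** *Algorithm 2 never rejects a signed majority. For every $f$, either it rejects with probability at least $0.8$, or there is a unit vector $\ell$ with*
$$\|\ell\|_\infty=O(\delta),\qquad \mathrm{dist}(f,\mathrm{sign}(\ell\cdot x))=O(\sqrt\delta). \tag{3}$$

**Proof:** For a signed majority, Steps 1 and 2 never reject. Step 3 never rejects because $n$ is odd, so there are no ties.

Now suppose the rejection probability is below $0.8$. A uniform edge of a random $k$-minor corresponds to flipping each bit of a uniform input with probability $1/k$. So Step 1 and Lemma 6 give
$$\sum_Q\widehat f(Q)^2\big(1-(1-2/k)^{|Q|}\big)\le4/\sqrt k\le\tau/8.$$

Assume that $|\widehat f(i)|\ge\tau$ for some $i$. The discrete derivative $D_if\in\{0,\pm1\}$ is then nonzero with probability at least $\tau$. Condition on $i$ being free in a restriction from Step 2. By the last display, the expected variance of $D_if$ within the restriction is at most $\tau/8$. So $D_if$ differs from its mean on the restriction by more than $1/2$ with probability at most $\tau/2$.

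That mean is the restriction's coefficient at $i$. It therefore has absolute value at least $1/2$ with probability at least $\tau/2$. Since $n\ge\delta^{-3}$, fewer than $M$ variables are free with probability at most $\tau/4$. Each call in Step 2 thus rejects with probability $\Omega(\tau/k)$, a contradiction. Hence $\|\mathbf c(f)\|_\infty<\tau$.

By Lemma 5 and Bernstein's inequality, with probability at least $0.9$ the minor in Step 3 satisfies
$$\|\mathbf c(g)-\lambda\|_2=O(\tau),\qquad\|\lambda\|_2^2\le\|\mathbf c(f)\|_2^2+O(\tau),\qquad\|\lambda\|_\infty=O(\tau\log k)=O(\delta).$$
By the VC bound, some such $g$ is $\tau$-close to a function $h=\mathrm{sign}(v\cdot u)$ with $\|v\|_2=1$.

For every unit vector $a$, Hoeffding's inequality gives $\mathrm E[(g-h)\,a\cdot u]=O(\tau\sqrt{\log(1/\tau)})$. Therefore $\|\mathbf c(h)-\lambda\|_2=O(\delta)$, and Lemma 4 gives $\|v\|_\infty=O(\delta)$. Consequently
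$$\|\mathbf c(h)\|_2\ge v\cdot\mathbf c(h)=\mathrm E|v\cdot u|\ge\sqrt{2/\pi}-O(\delta).$$
The same lower bound follows for $\|\mathbf c(f)\|_2$. Now apply Lemma 3 with $\ell=\mathbf c(f)/\|\mathbf c(f)\|_2$. ■

#### 4.2.3 Labels

Fix a partition $[n]=A\cup Z$ and a string $e\in\{\pm1\}^n$. For $x\in\{\pm1\}^A$, define the *label* $H(x)$ as follows. If $f(x,e_Z)=+1$ and $f(x,-e_Z)=-1$, bisect between these points and let $H(x)$ be the $Z$-part of the result. Otherwise let $H(x)=\bot$.

> **Algorithm 3.**
>
> *Substitution trial.* Draw $x\in\{\pm1\}^A$, $y\in\{\pm1\}^n$ and $T\subseteq A$ uniformly. Put $W=A\setminus T$.
> 1. If $H(x)=\bot$, or $f(e_W,x_T,-e_Z)=-1$, or $f(-e_W,x_T,e_Z)=+1$, then *abort* the trial without rejecting.
> 2. Reject unless $f(e_W,x_T,H(x))=+1$ and $f(-e_W,x_T,H(x))=-1$. Bisect between these points and let $x'$ be the $W$-part of the result.
> 3. Reject unless $H(x',y_T)=H(x_W,y_T)$ and $f(x',y_{T\cup Z})=f(x_W,y_{T\cup Z})$.
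>
> *Swap trial.* Draw $x\in\{\pm1\}^A$ and distinct $i,j\in A$ uniformly. Reject if both $H(x)\ne H(x^{\oplus\{i,j\}})$ and $H(x^{\oplus i})\ne H(x^{\oplus j})$.

The soundness proof uses only one property of $x'$: **it is determined by $T$, $x_T$ and $H(x)$.**

#### 4.2.4 Descending to the boundary

Fix $R\subseteq A$ with $|R|=\Omega(n)$. Let $Y_s$ be the continuous-time walk from $y$ in which each coordinate of $R$ flips at rate $1$. At time $t$, such a coordinate differs from its initial value with probability $\phi(t)=(1-e^{-2t})/2$. For $t\le1$ we have $\phi(t)\in[t/3,t]$. Write $P_tf(y)=\mathrm Ef(Y_t)$.

Bessel's inequality for the $\phi(t)$-biased measure gives
$$\sum_{i\in R}\big(P_tf(y)-P_tf(y^{\oplus i})\big)^2\le\frac{(1-2\phi(t))^2}{\phi(t)(1-\phi(t))}\le\frac1t. \tag{4}$$
Call $i\in R$ *heavy* at $(y,t)$ if $|P_tf(y)-P_tf(y^{\oplus i})|\ge0.1$.

To *probe* $(y,t)$, put each coordinate of $R$ into a set $I$ independently with probability $2\phi(t)$. Then run Algorithm 1 on $f$, with the coordinates outside $I$ fixed as in $y$.

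**Lemma 9** *Let $1000M/|R|\le t\le1$. If $i$ is heavy, then conditioned on $i\in I$ the probe rejects with probability at least $0.01$. If there are $m$ heavy coordinates, the probe rejects with probability $\Omega(tm)$.*

**Proof:** Given $i\in I$, the mean of the restriction's coefficient at $i$ has absolute value at least $0.05$. So that coefficient has absolute value at least $0.02$ with probability at least $0.03$. Also $|I|<M$ with probability at most $0.01$. Lemma 7 now gives the first statement.

For the second, if the rejection probability is at least $0.005$, use $tm\le100$, which follows from (4). Otherwise apply (2) to the events $i\in I$. ■

Put $t_d=e^{-d/400}$, $k_0=200^2$, $D=\lceil400\ln(3k_0)\rceil$ and $\zeta=10^{-12}/D$. Let $J=O(\log n)$ be the largest integer with $t_{(J+1)D}|R|\ge1000M$.

A *node* is a pair $(y,d)$. It has *depth* $d$, *stage* $\lfloor d/D\rfloor$ and *mean* $P_{t_d}f(y)$. It is *terminal* if $d\ge JD$. It is *balanced* if its mean lies in $[-0.6,0.6]$, and *central* if its mean lies in $[-0.2,0.2]$. A *random child* of $(y,d)$ is $(Y_{t_d-t_{d'}},d')$, with $d'$ uniform in $\{d+1,\dots,d+D\}$.

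A *local check* at a nonterminal node $(y,d)$ has two parts. Write $t=t_d$, $t'=t_{d+D}$ and $a=\phi(t')(1-\phi(t'))$.

1. Probe $(Y_s,t-s)$, with $s$ uniform in $[0,t-t']$.
2. Run the edge check on the following minor with $k_0$ variables. Coordinates outside $R$ are fixed as in $y$. Independently, each $i\in R$ becomes each of the $2k_0$ literals $\pm u_b$ with probability $a$. It is fixed to $-y_i$ with probability $\phi(t)-k_0a$, and to $y_i$ otherwise.

The choice of $D$ ensures that $k_0a\le\phi(t)$.

**Lemma 10** *There is a constant $c_1>0$ such that, at every balanced nonterminal node, either a local check rejects with probability at least $c_1$, or a random child is central with probability at least $c_1$.*

**Proof:** Consider the martingale $X_s=P_{t-s}f(Y_s)$ on $[0,t-t']$, with final value $X'$. By symmetry assume $0\le X_0\le0.6$.

Take two independent continuations of $Y_{t-t'}$ for time $t'$. Relative to $y$, a coordinate of $R$ is flipped in the first alone with probability $a$, in the second alone with probability $a$, and in both with probability $\phi(t)-a$. The endpoints of a uniform edge of the minor have the same law.

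By Lemma 6, we may assume that $f$ differs on these two points with probability at most $0.01$. Then $\mathrm E|X'|\ge\mathrm E[X'^2]\ge0.98$, so $\Pr[X'<0]\ge(0.98-0.6)/2=0.19$. On this event, the martingale either visits $[-0.1,0.1]$ or jumps over it.

Suppose that it jumps over the interval with probability at least $0.09$. Such a jump flips a heavy coordinate. So the integral over $s$ of the expected number of heavy coordinates at $(Y_s,t-s)$ is at least $0.09$. By Lemma 9, the probe rejects with probability $\Omega(t'/t)=\Omega(1)$.

Otherwise, the martingale visits $[-0.1,0.1]$ with probability at least $0.1$. By (4), its variance grows at rate at most $1/(t-s)$. From the first visit until the next time of the form $t-t_{d'}$ with $d'>d$, it therefore gains variance at most $1/400$. By Chebyshev's inequality, it then lies in $[-0.2,0.2]$ with probability at least $3/4$. A random child is thus central with probability at least $0.075/D$. ■

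Let $K$ be a sufficiently large constant.

> **Algorithm 4 (descent from $x$).** Keep a stack, initially holding the root $(x,0)$. Stop without output if the stack empties. A *step* at the top node $(y,d)$ is as follows.
>
> *Nonterminal node.*
> 1. Draw $K$ independent random children. If the first is $(y',d')$, probe $(y',t_{d'})$.
> 2. Run $K$ local checks at $(y,d)$.
> 3. Estimate the means of all the children to within $0.1$, with total failure probability $\zeta/2$. Push the first child whose estimate lies in $[-0.5,0.5]$. If there is none, pop $(y,d)$.
>
> *Terminal node.* Up to $K$ times, draw uniform $s\in[0,t_d]$ and $i\in R$, and query $Y_s$ and $Y_s^{\oplus i}$. If the values differ, output the point with value $+1$ and stop. If they never differ, pop $(y,d)$.
>
> *Descent trial.* Draw a uniform $x\in\{\pm1\}^n$ and run two independent descents from $x$. If they output $z'$ and $z$, draw a uniform $v\in\{\pm1\}^{A\setminus R}$ and reject unless $H(z_R,v)=H(z'_R,v)$.

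Apart from its calls to Algorithm 1, a step uses $O(1)$ queries. We also record the following property.

(★) *A step at $(y,d)$ can push or output only a point $y^{\oplus F}$, where $F$ is one of at most $2K$ fresh random candidate sets. Their joint law depends only on $d$. Each contains any given coordinate with probability at most $2t_d$.*

Call a step *bad* if it pushes an unbalanced node or pops a balanced one. A descent is *steady* from a given step if, for every $s$, at most $s/4$ of the first $s$ steps from that one onward are bad.

**Lemma 11** *For every $f$, the following hold.*

1. *Given any history, the descent is steady from the current step with probability at least $0.99$.*
2. *If it is steady from a step at a balanced node of depth $d$, then that node is never popped. After $s$ further steps the depth is at least $d+s/2$, and the descent ends with an output or a rejection.*
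3. *The expected number of steps is $O(\log n)$.*
4. *Fix a balanced root and a stage $j$. The probability that stage $j$ is reached and its first node is unbalanced is at most $0.01$.*

**Proof:** We first show that each step is bad with conditional probability at most $\zeta$. At nonterminal nodes this follows from Lemma 10 and the accuracy of the estimates.

At a balanced terminal node, $f(Y_{t_d})\ne f(y)$ with probability at least $0.2$. So the expected number of flips that change $f$ is at least $0.2$. Each attempt therefore succeeds with probability at least $0.2/(t_d|R|)=\Omega(1)$, which suffices for large $K$.

Item 1 follows because $\sum_{s\ge1}2^s\zeta^{s/4}\le0.01$.

Let $\Phi$ be the number of balanced nodes on the stack minus the number of unbalanced ones. While the descent runs, $\Phi$ falls by one at a bad step and rises by one at any other step. This gives item 2. It also gives item 3, since $|\Phi|=O(\log n)$.

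For item 4, let $V_d$ be the expected number of steps at depth $d$. A descent that is steady from a step never returns to that step's node. If the node is balanced, it never returns to that depth. So the expected number of steps at balanced nodes of depth $d$ is at most $2$. Likewise, each unbalanced node, once pushed, accounts for at most $2$ steps in expectation. Hence
$$V_d\le2+2\zeta\sum_{d-D\le d'<d}V_{d'},$$
and $V_d\le4$ by induction. The event in item 4 requires a bad step in stage $j-1$, so its probability is at most $4D\zeta$. ■

### 4.3 The algorithm

Fix a constant $q\ge2$ with $(2K+1)^{1/q}<e^{1/1600}$, and put $\rho=1/(8q)$.

> **Algorithm 5 (the tester).**
> 1. Run Algorithm 2.
> 2. Repeat the following round a sufficiently large constant number of times.
>    - Choose $A\subseteq[n]$ and $e\in\{\pm1\}^n$ uniformly, and let $Z=[n]\setminus A$.
>    - Put each element of $A$ into $R$ independently with probability $\rho$.
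>    - If $|R|\ge\rho n/4$, run $\lceil1/\delta\rceil$ trials of each of the three kinds.
> 3. Accept.

**Lemma 12 (Completeness)** *Algorithm 5 never rejects a signed majority.*

**Proof:** Let $f=\mathrm{Maj}_\sigma$. We have seen that Algorithms 1 and 2 and the edge checks never reject. The label $H(x)$ depends only on $\sigma\cdot x$.

In a swap trial, one of the two compared pairs has equal signed sums. In a descent trial, $\sigma\cdot z=\sigma\cdot z'=1$ and the two points agree outside $R$. So neither trial rejects.

If a substitution trial does not abort, then $-\sigma\cdot e_W<\sigma\cdot x_W<\sigma\cdot e_W$ and $\sigma\cdot(x,H(x))=1$. So Step 2 does not reject, and it finds $x'$ with $\sigma\cdot x'=\sigma\cdot x_W$. Step 3 then passes. ■

**Lemma 13 (Soundness)** *If $f$ is $\epsilon$-far from SMAJ, then Algorithm 5 rejects with probability at least $0.8$.*

### 4.4 Proof of Lemma 13

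By Lemma 8, we may fix $\ell$ satisfying (3). Let $h=\mathrm{sign}(\ell\cdot x)$. It suffices to show that, with constant probability over $(A,e,R)$, some kind of trial rejects with probability more than $\delta$.

#### 4.4.1 A typical round

The signed majority with signs $\mathrm{sign}(\ell_i)$ has correlation $(\sqrt{2/\pi}\pm O(\delta))\|\ell\|_1/\sqrt n$ with $\ell\cdot x$. Its distance from $h$ is at least $\epsilon/2$. By Lemma 3, $1-\|\ell\|_1/\sqrt n=\Omega(\epsilon^2)$.

The numbers $\nu_i=|\ell_i|-\|\ell\|_1/n$ therefore satisfy $\sum\nu_i=0$, $\sum\nu_i^2=\Omega(\epsilon^2)$ and $|\nu_i|=O(\delta)$. Call $(A,R)$ *typical* if
$$|A|\ge n/3,\quad|R|\ge\rho n/4,\quad\|\ell_A\|_2^2,\|\ell_Z\|_2^2\ge1/3,\quad\|\ell_R\|_2^2\ge\rho/4,$$
and, for a suitable constant $c_2>0$,
$$\min_{c}\sum_{i\in R}(|\ell_i|-c)^2\ge c_2\epsilon^2. \tag{5}$$
The left side of (5) equals $\sum_R\nu_i^2-(\sum_R\nu_i)^2/|R|$. Chebyshev's inequality shows that $(A,R)$ is typical with probability $1-O(\delta)$.

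Next we bound the probability of aborting. For a large constant $\Lambda$, consider the event that $\ell\cdot e_Z\in[\Lambda,2\Lambda]$ and $\ell\cdot e_A\ge6\Lambda$. When $A$ satisfies the bounds above, Berry–Esseen shows that this event has probability at least some $c(\Lambda)>0$.

Aborting is decided by the values of $f$ at four points. On this event, Chebyshev's inequality shows that $h$ has the non-aborting values at all four, except with probability $4/\Lambda^2$. Before conditioning on the event, each of the four points is uniform. So passing from $h$ to $f$ adds $O(\sqrt\delta)/c(\Lambda)$ on average.

Choose $\Lambda$ in terms of $\kappa$, and then take $c_*$ small. By Markov's inequality, with constant probability $(A,e)$ has two properties: the abort probability is at most $\kappa$, and $(A,R)$ is typical with probability at least $0.9$ over $R$.

Fix such a pair $(A,e)$. Assume that the substitution and swap trials each reject with probability at most $\delta$. We show that, with probability at least $1/2$ over $R$, the descent trial rejects with probability more than $\delta$.

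#### 4.4.2 An exact cancellation law

Say that a substitution trial *fails* if it aborts or rejects. This has probability at most $2\kappa$.

For the analysis, give each $i\in A$ an independent uniform time $\theta_i\in[0,1]$, and generate the trial's set as $T=\{i:\theta_i>1/2\}$. Put $S_s=\{i:\theta_i\le s\}$ and $S=S_{1/4}$. Let $B$ contain each element of $A\setminus S$ independently with probability $p=200/\sqrt n$.

For $s\le1/4$ and a partial assignment $r$ whose domain lies in $B$, define
$$G_s(r)=\Pr\big[\text{fail}\ \big|\ B,\ (\theta_i,x_i)_{i\in S_s},\ x\text{ extends }r,\ T\cap\mathrm{dom}(r)=\emptyset\big].$$
Under this conditioning, the remaining coordinates have uniform bits. They lie in $T$ independently, with probabilities in $[1/3,2/3]$.

Given $B$ and the times in $S$, call $\alpha\in\{\pm1\}^S$ *safe* if $x_S=\alpha$ gives $G_s(r)\le10^{-6}$ for all $s$ and all $r$.

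**Claim 14** *The probability that $x_S$ is unsafe is $O(\sqrt\kappa)$.*

**Proof:** Given $B$, each $G_s(r)$ is a martingale in $s$, so $\max_rG_s(r)$ is a submartingale. By Doob's inequality, it suffices to show that $\mathrm E\max_rG_{1/4}(r)=O(\sqrt\kappa)$.

Fix $S$ and $x_S$. Each other coordinate of $A$ is in one of three states: in $T$, outside $T$ with bit $+1$, or outside $T$ with bit $-1$. These have probabilities $2/3$, $1/6$ and $1/6$.

Let $g$ be the failure probability as a function of the states, and let $g=\sum_Qg_Q$ be its orthogonal (Efron–Stein) decomposition. Then $G_{1/4}(r)=\sum_{Q\subseteq\mathrm{dom}(r)}g_Q(r)$, and $\|g_Q\|_\infty\le6^{|Q|/2}\|g_Q\|_2$. By Cauchy–Schwarz,
$$\mathrm E_B\max_rG_{1/4}(r)\le\sum_Q(\sqrt6\,p)^{|Q|}\|g_Q\|_2\le(1+6p^2)^{n/2}\|g\|_2=O\big(\sqrt{\mathrm Eg}\big).$$
Now average over $S$ and $x_S$. ■

For partial assignments $\alpha,\alpha'$ on the same subset of $A$, write
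$$\alpha\sim\alpha'\quad\text{if}\quad\Pr_v[H(\alpha,v)=H(\alpha',v)]>1/2,$$
where $v$ is uniform on the rest of $A$.

A *frame* consists of a time $s\le1/4$, a subset of $B$, and at most three further coordinates of $A$. An assignment to $S_s$ and these other coordinates is *admissible* if its $S_s$-part extends to a safe string.

**Claim 15** *If $\alpha,\alpha'$ are admissible in the same frame, then $\Pr_v[H(\alpha,v)=H(\alpha',v)]$ is at most $0.01$ or at least $0.99$.*

**Proof:** Run the trial under the conditioning that defines $G_s$. Also require the further coordinates to avoid $T$ and to take their prescribed values. For each of $\alpha$ and $\alpha'$, the failure probability is then at most $6^3\cdot10^{-6}$.

Use the same $v$, $T$ and $y$ in the two trials, and let $v'$ be $v$ with its $T$-part replaced by $y_T$. Let $\chi(v)$ indicate that $H(\alpha,v)=H(\alpha',v)$. If $\chi(v)=1$ and neither trial fails, then both trials compute the same $x'$, and so $\chi(v')=1$. Therefore
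$$432\cdot10^{-6}\ge\Pr[\chi(v)=1,\ \chi(v')=0]=\sum_Q\widehat\chi(Q)^2\Pr[T\cap Q\ne\emptyset]\ge\mathrm{Var}(\chi)/3.$$
The claim follows. ■

Claim 15 gives two rules, which can be applied any number of times.

- *Transitivity.* On the admissible assignments of one frame, $\sim$ is an equivalence relation.
- *Cancellation.* Let $\alpha,\alpha'$ be admissible in one frame, and extend both by the same bit at one new coordinate. The extensions are equivalent if and only if $\alpha\sim\alpha'$.

Cancellation holds because fixing one bit at most doubles the probability of any event.

Call $i,j\in A$ *partners* if, on these two coordinates, $(+,-)\sim(-,+)$ or $(+,+)\sim(-,-)$. By Claim 15, a swap trial on non-partners rejects with probability at least $0.98$. So some $i_0$ has at most $2\delta n$ non-partners.

Let $U$ consist of $i_0$ and its partners. This set depends only on $H$. Put $\sigma_{i_0}=1$, and choose the other signs $\sigma_i$ for $i\in U$ so that the following holds when $j=i_0$:
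$$(\sigma_i,-\sigma_j)\sim(-\sigma_i,\sigma_j)\quad\text{on the coordinates }i,j. \tag{6}$$
Transitivity on $\{i_0,i,j\}$, followed by cancellation of $i_0$, extends (6) to all distinct $i,j\in U$.

Generate $R$ by keeping each element of $S$ with probability $1/(2q)$. This gives $R$ its correct distribution. Let $\psi:\{\pm1\}^S\to\{0,1\}$ indicate the unsafe strings, and put
$$\beta^2=\sum_{Q\subseteq R}(2q)^{|Q|}\widehat\psi(Q)^2,\qquad L=\lceil20\sqrt n\rceil.$$
Then $\mathrm E_R\beta^2=\mathrm E\psi$, and $\mathrm E\psi\le\beta$ for every $R$. Each of the following holds with probability at least $0.9$:

- $(A,R)$ is typical;
- $|B\cap U|\ge2L$;
- $\beta=O(\kappa^{1/4})$;
- given $B$ and the times in $S$, the substitution trial rejects with probability at most $10\delta$.

Fix $S$, its times, $B$ and $R$ so that all four hold. **Assume for a contradiction that the descent trial rejects with probability at most $\delta$.**

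#### 4.4.3 Integer weights

Choose $2L$ coordinates of $B\cap U$, and call them the *ruler*. The *value* of a ruler assignment $r$ is $\sigma\cdot r$. By (6) and the two rules, ruler assignments of equal value are equivalent. For even $k$ with $|k|\le2L$, let $r_k$ denote any ruler assignment of value $k$.

Say that $i\in R$ *has weight* $w_i\in\mathbb Z$ if
$$(+_i,r_k)\sim(-_i,r_{k+2w_i})$$
whenever both values are in range. Here $\pm_i$ denotes an assignment to coordinate $i$.

One instance of this relation implies all the others. To see this, choose the two ruler assignments to differ on exactly the first $|w_i|$ coordinates. Then cancel their common part and insert any other common part. In particular, by (6), each $i\in R\cap U$ has weight $\sigma_i$.

For a vector $w$ supported on $R$, define the seminorm
$$\|u\|_w=\max_{s\le1/4}\Big|\sum_{i\in S_s}w_iu_i\Big|.$$

**Claim 16** *Let $w$ list weights for the coordinates of a set $R'\subseteq R$, and be zero elsewhere. Let $\alpha,\alpha'$ be safe, with $\|\alpha-\alpha'\|_w\le2L$. Put $k=w\cdot(\alpha-\alpha')$.*

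1. *If $\alpha,\alpha'$ agree outside $R'$, then $(\alpha,r_0)\sim(\alpha',r_k)$. In particular, $k=0$ implies $\alpha\sim\alpha'$.*
2. *Suppose that outside $R'$ they differ only at $i\in R$, where $\alpha_i=+1$. If $\alpha\sim\alpha'$ and $(\alpha')^{\oplus i}$ is safe, then $i$ has weight $-k/2$.*

**Proof:** For item 1, process $S$ in order of time. Suppose the current prefixes $\bar\alpha,\bar\alpha'$ satisfy $(\bar\alpha,r_0)\sim(\bar\alpha',r_m)$, and let $j$ be the next coordinate. Then
$$(\bar\alpha,\alpha_j,r_0)\sim(\bar\alpha',\alpha_j,r_m)\sim\big(\bar\alpha',\alpha'_j,r_{m+w_j(\alpha_j-\alpha'_j)}\big).$$
The first relation is cancellation. The second is trivial if $\alpha_j=\alpha'_j$. Otherwise it follows from the definition of $w_j$, by inserting the bits of $\bar\alpha'$ in order of time. All these assignments are admissible, and the seminorm bound keeps the ruler values in range. Transitivity completes the induction. When $k=0$, cancel the ruler.

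For item 2, item 1 gives $(\alpha',r_0)\sim(\alpha,r_0)\sim((\alpha')^{\oplus i},r_k)$. Cancel the coordinates of $S\setminus\{i\}$ in reverse order of time. This leaves $(-_i,r_0)\sim(+_i,r_k)$. ■

Let $N=R\setminus U$, so that $|N|\le2\delta n$. The next claim is the main step.

**Claim 17** *All coordinates of $N$ have weights, and these can be chosen so that $\sum_{i\in N}w_i^2=O(\delta n)$.*

**Proof:** We assign a scale to each coordinate, and then find the weights in increasing order of scale.

*The scales.* For $j<J$, the *pivot step* of stage $j$ is the first step that the second descent takes in that stage. Two independent uniform variables $\xi_{ij},\xi'_{ij}\in[0,1]$ govern coordinate $i$ in this step. Coordinate $i$ is flipped in the first child when $\xi_{ij}$ is below the flip probability. It enters the set $I$ of that child's probe when $\xi'_{ij}$ is below the inclusion probability. Both probabilities are at least some $p_j=\Omega(t_{jD})$, with $p_j\le1/2$.

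Let $\eta$ be a small constant, fixed below. Call stage $j$ *clear* for $i$ if the trial rejects with probability at most $\eta$ given $\xi_{ij}\le p_j$, and also given $\xi'_{ij}\le p_j$. By (2),
$$\sum_{(i,j)\text{ not clear}}p_j\le8\delta/\eta^2.$$
In particular, stage $0$ is clear for every $i$.

Let $j(i)$ be the last stage that is clear for $i$, and put $t(i)=t_{j(i)D}$. If $j(i)=J-1$, then $t(i)=O(1/n)$. Otherwise the next stage is not clear, and $t(i)=O(p_{j(i)+1})$. Hence
$$\sum_{i\in N}t(i)=O(\delta). \tag{7}$$

*The induction.* We process $N$ in nondecreasing order of $t(i)$. We show that $i$ has a weight with $|w_i|\le C_0\sqrt{t(i)n}$, for a large constant $C_0$. By (7), this proves the claim.

Fix $i$, and write $j=j(i)$ and $t=t(i)$. Let $w$ list the weights found so far, including those on $R\cap U$. Let $X\ni i$ be the set of unprocessed coordinates. By (7),
$$\|w\|_2^2\le2n,\qquad t|X|=O(\delta).$$

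*Two continuations.* Expose the trial up to the pivot step of stage $j$. Also expose the depth of that step's first child, and all its flips except that of $i$. Call this history *promising* if:

- the first descent has produced an output $z'$;
- the second descent has been steady so far, and has reached the pivot step at a balanced node, whose point we call $y$;
- both versions of the first child, with and without $i$ flipped, have mean in $[-0.3,0.3]$.

We show that this has probability at least a constant $c_3>0$ that does not depend on $\eta$.

First, the root is balanced with constant probability. Indeed, for the walk from $x$, the variable $\ell\cdot Y_1$ has variance $\Omega(\rho)$. Its mean is a linear form in $x$ with variance in $[e^{-4},1]$. Two applications of Berry–Esseen give $|P_1h(x)|\le0.3$ with probability $\Omega(\sqrt\rho)$. Moreover $\mathrm E|P_1f-P_1h|=O(\sqrt\delta)$.

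Given a balanced root, Lemma 11 shows that with probability at least $0.97$ either the trial rejects or the first two conditions hold. The probability of reaching a pivot node whose local check rejects with probability at least $c_1$ is at most $2\delta$. At any other balanced pivot node, the first child is central with probability at least $c_1$, by Lemma 10.

Finally, stage $j$ is clear for $i$, so by Lemma 9 the probability that $i$ is heavy at the first child is at most $100\eta$. A central child at which $i$ is not heavy gives the third condition. This establishes the bound $c_3$ for all small $\eta$.

Now draw one history and a uniform $u\in\{\pm1\}^{S\setminus R}$. Continue the second descent twice, independently. In continuation $0$, the first child does not flip $i$. In continuation $1$, it does. Marginally, these are the descent conditioned on $\xi_{ij}>1/2$ and on $\xi_{ij}\le p_j$. Each corresponding trial therefore rejects with probability at most $\eta$.

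Let $\mathcal E$ be the event that the history is promising, and that each continuation pushes the first child (unless it rejects) and is steady thereafter. Then $\Pr[\mathcal E]\ge0.9c_3$. On $\mathcal E$, both runs are steady from the root. Continuation $a$ either rejects or outputs a point $z^a$. In the latter case put $\alpha^a=(z^a_R,u)$.

For each $a$, we bound the probability that $\mathcal E$ occurs together with each of four unwanted events.

**(i) The continuation rejects, or $\Pr_v[H(\alpha^a,v)\ne H(z'_R,u,v)]>0.1$.** In either case the trial rejects with conditional probability at least $0.1$. So this event has probability at most $10\eta$.

**(ii) A candidate set drawn in or after the pivot step meets $X$, apart from the forced flip.** After $s$ further steps, $t_d\le te^{-s/800}$ by Lemma 11. By (★), this event has probability $O(t|X|)=O(\delta)$.

**(iii) $\|z^a-y\|_w>C_0\sqrt{tn}$.** Consider a step at a node $(\tilde y,d)$ and one of its candidate sets $F$. We have
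$$\mathrm E\|\tilde y^{\oplus F}-\tilde y\|_w=O\big(t_d\|\tilde y\|_w+\sqrt{t_dn}\big). \tag{8}$$
At a nonterminal node, this follows by subtracting the mean from the partial sums and applying Doob's inequality. At a terminal node, the left side is at most $4t_d\|w\|_1=O(t_dn)$, and $t_dn=O(1)$. The forced flip plays no role, because $w_i=0$.

Stop the run as soon as it ceases to be steady. Let $m_s$ be the expectation of the largest seminorm of a point reached in the first $s$ steps. Then $m_0=O(\sqrt n)$, and (8) gives
$$m_{s+1}\le\big(1+O(e^{-s/800})\big)m_s+O\big(e^{-s/1600}\sqrt n\big).$$
So the largest seminorm over the whole stopped run has expectation $O(\sqrt n)$.

Now sum (8) over the steps from the pivot onward, using $t_d\le te^{-s/800}$. The expectation of $\|z^a-y\|_w$, restricted to runs in $\mathcal E$ with an output, is $O(\sqrt{tn})$. This event therefore has probability $O(1/C_0)$.

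**(iv) $\alpha^a$ or $(\alpha^a)^{\oplus i}$ is unsafe.** The output of a descent need not be uniform, so we must show that $f$ cannot steer it into the unsafe set. Define
$$\Psi(x)=\mathrm E_u\big[\psi(x_R,u)+\psi((x_R,u)^{\oplus i})\big].$$
Given $z^a$, the event has probability at most $\Psi(z^a)$. The Fourier coefficients of $\Psi$ are $2\widehat\psi(Q)$ for $Q\subseteq R\setminus\{i\}$, and zero otherwise. In particular, $\Psi$ ignores coordinate $i$, and $\mathrm E\Psi\le2\beta$.

Put $\Delta_F(x)=\Psi(x^{\oplus F})-\Psi(x)$. A candidate set $F$ at depth $d$ meets $Q$ with probability at most $2t_d|Q|$. Since $|Q|(q-1)^{|Q|}\le(2q)^{|Q|}$, inequality (1) gives
$$\mathrm E_F\|\Delta_F\|_q=O(\beta\sqrt{t_d}).$$

Draw in advance a table of candidate sets and child depths, with one entry for each step number and depth. The table is independent of the root $x$. Each step either pops or selects one of at most $2K$ candidates. So, given the table and ignoring coordinate $i$, the point after $s$ steps is one of at most $(2K+1)^s$ fixed translates of $x$.

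Each translate is uniform. The expected maximum of $|\Delta_F|$ over them is therefore at most $(2K+1)^{s/q}\|\Delta_F\|_q$.

On a steady run, the depth after $s$ steps is at least $s/2$. Telescoping $\Psi$ along the final stack bounds the probability of the event by
$$2\beta+\sum_{s\ge0}\ \sum_{d\ge s/2}2K\,(2K+1)^{s/q}\,O(\beta e^{-d/800})=O(\beta).$$
The sum converges by the choice of $q$.

*Finding the weight.* Choose $\eta$ small and $C_0$ large, and then $\kappa$ and $c_*$ small. The eight bounds sum to less than $0.9c_3$. So some outcome in $\mathcal E$ avoids all the unwanted events.

For this outcome, (i) gives $\Pr_v[H(\alpha^0,v)=H(\alpha^1,v)]\ge0.8$, so $\alpha^0\sim\alpha^1$. By (ii), the only coordinate of $X$ at which they differ is $i$. By (iii), $\|\alpha^0-\alpha^1\|_w\le2C_0\sqrt{tn}\le2L$. By (iv), all the strings required by Claim 16 are safe. Item 2 of that claim gives $i$ a weight of absolute value at most $C_0\sqrt{tn}$. ■

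#### 4.4.4 Comparing the weights with $\ell$

Let $w$ now list the weights on all of $R$. Then $\|w\|_2^2\le2n$.

**Claim 18** *Let $\alpha,\alpha'$ be jointly distributed strings, each uniform on $\{\pm1\}^S$. Suppose they always agree outside $R$ and satisfy $w\cdot\alpha=w\cdot\alpha'$. Then $|\ell\cdot(\alpha-\alpha')|=O(\sqrt\delta)$ with probability at least $0.95$.*

**Proof:** Consider the substitution trial given $B$, the times in $S$, and $x_S=\alpha$. Let $\mathrm{err}(\alpha)$ be the probability that it rejects, or that $f$ and $h$ differ at $(x_W,y_{T\cup Z})$. Then $\mathrm E[\mathrm{err}(\alpha)]=O(\sqrt\delta)$.

By the Markov and Kolmogorov inequalities, the following all hold with probability at least $0.95$: both strings are safe, both have seminorm at most $L$, both have $\mathrm{err}=O(\sqrt\delta)$, and $|\ell\cdot\alpha|\le100$. Fix such a pair. By Claim 16, $\alpha\sim\alpha'$.

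Run the trials for $\alpha$ and $\alpha'$ with the same remaining randomness. Their points $(x_W,y_{T\cup Z})$ have the form $(\alpha,v,y_Z)$ and $(\alpha',v,y_Z)$, where $v$ is uniform. With probability at least $1/2$, neither trial aborts, the two labels $H(x)$ agree, and $|\ell\cdot v|\le2$. This event is independent of $y_Z$.

On this event, unless one of the trials rejects, they compute the same $x'$, and so $f$ agrees at the two points. But by Berry–Esseen for $\ell\cdot y_Z$, the function $h$ differs at these points with probability at least
$$\Omega\big(\min\{1,|\ell\cdot(\alpha-\alpha')|\}\big)-O(\delta).$$
This quantity must be at most $2(\mathrm{err}(\alpha)+\mathrm{err}(\alpha'))=O(\sqrt\delta)$. ■

We apply Claim 18 to two involutions of $\{\pm1\}^S$ that preserve $w\cdot\alpha$.

*The coordinates in $U$.* Let $c$ be a median of the numbers $\sigma_i\ell_i$ for $i\in R\cap U$. Since $|R\cap U|=\Omega(n)$, we have $|c|=O(n^{-1/2})$.

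Match the lower half of these numbers with the upper half. Obtain $\alpha'$ from $\alpha$ by exchanging $\sigma_i\alpha_i$ and $\sigma_j\alpha_j$ within each matched pair. Then
$$\ell\cdot(\alpha-\alpha')=\sum_{\{i,j\}}(\sigma_i\ell_i-\sigma_j\ell_j)(\sigma_i\alpha_i-\sigma_j\alpha_j).$$
Claim 18 and Paley–Zygmund give
$$\sum_{i\in R\cap U}(\sigma_i\ell_i-c)^2\le\sum_{\{i,j\}}(\sigma_i\ell_i-\sigma_j\ell_j)^2=O(\delta). \tag{9}$$

*The coordinates in $N$.* Put $m=w\cdot\alpha_N$. Let $F$ be the shortest initial segment of $R\cap U$ with $\sigma\cdot\alpha_F=-m$. Set $\alpha'=\alpha^{\oplus(N\cup F)}$ if $F$ exists, and $\alpha'=\alpha$ otherwise. As in the reflection principle, this map is an involution.

By Claim 17, $|m|=O(\sqrt{\delta n})$ with probability at least $0.99$. A simple random walk of $\Omega(n)$ steps reaches such a level with probability at least $0.99$. When $F$ exists,
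$$\ell\cdot\alpha_N=\tfrac12\,\ell\cdot(\alpha-\alpha')+cm-\sum_{i\in F}(\ell_i-c\sigma_i)\alpha_i.$$
By (9) and Kolmogorov's inequality, the last sum is $O(\sqrt\delta)$ with probability at least $0.99$. Together with Claim 18, this shows that $|\ell\cdot\alpha_N|=O(\sqrt\delta)$ with probability at least $0.9$. Paley–Zygmund now gives $\|\ell_N\|_2^2=O(\delta)$.

Combining this with (9) and $c^2|N|=O(\delta)$, we obtain
$$\sum_{i\in R}(|\ell_i|-|c|)^2=O(\delta)=O(c_*\epsilon^2).$$
For small $c_*$ this contradicts (5). ■ **(Lemma 13)**

### 4.5 Proof of Theorem 1

We first bound the expected number of queries of Algorithm 5 on an arbitrary $f$, counting each call to Algorithm 1 as one query. Algorithm 2 costs $O(\epsilon^{-6}\log^4(1/\epsilon))$. There are $O(\epsilon^{-2})$ trials. Each costs $O(\log n)$ in expectation, where for descent trials we use Lemma 11.

By Lemma 7, given the past, a call to Algorithm 1 has expected cost $O(1)$ plus $O(\log n)$ times its probability of rejecting. At most one call ever rejects. So the second terms contribute $O(\log n)$ in total.

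The expected number of queries is therefore $O(\epsilon^{-2}\log n+\epsilon^{-6}\log^4(1/\epsilon))$. Halt and accept upon reaching ten times this bound. By Lemma 12, signed majorities are always accepted. By Lemma 13 and Markov's inequality, an $\epsilon$-far function is rejected with probability at least $0.8-0.1>2/3$.

Step 3 of Algorithm 2 is a linear program, and the minors in Algorithm 1 have at most $n^2$ variables. The running time is thus $\mathrm{poly}(n,1/\epsilon)$. ■
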